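\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newcommand{\topic}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Gap}[1]{\Delta_{[#1]}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\bestarm}{\textsc{Best-1-Arm}}
\newcommand{\sign}{\textsc{Sign}-$\xi$}
\newcommand{\Duel}{\textsf{Duel}}
\newcommand{\Collect}{\textsf{Collect}}
\newcommand{\Scan}{\textsf{Scan}}
\newcommand{\Main}{\textsf{GuardedScan}}
\newcommand{\poly}{\mathrm{poly}}

\title{On the Optimal Quantum Query Complexity for\\ Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

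\begin{document}
\maketitle

\begin{abstract}
In the best arm identification problem, one must find the arm of largest mean among $n$ stochastic arms. Chen and Li showed that no classical algorithm for it is instance optimal, even for two arms. We prove that instance optimality is attainable when the arms can be queried in superposition. At constant error probability, a single quantum algorithm makes $O(\RM(I))$ expected queries on every instance $I$, with no additive iterated-logarithm term. Conversely, on every instance with means bounded away from $0$ and $1$, every correct quantum algorithm makes $\Omega(\RM(I))$ queries on average over the orderings of the arms, even if it was designed for that instance. The quantity $\RM(I)$ is the sharp constant in the Rademacher--Menshov maximal inequality, for coefficients determined by the gaps. In terms of $H=\sum_{i\ge2}\Gap{i}^{-2}$, it is at most $O(\sqrt H\ln\ln n)$ and at least a constant times $\sqrt H$ times the gap entropy. This closes the polylogarithmic gap between the bounds of Wang, You, Li and Childs, and shows that neither of them is tight.
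\end{abstract}

\section{Introduction}

Best arm identification asks how many trials are needed to select the best of several noisy alternatives. Since the answer varies greatly between inputs, the natural goal is an \emph{instance optimal} algorithm, which on each input is within a constant factor of every correct competitor. For classical sampling, this goal is now understood. It can be met up to an additive term, and that term cannot be removed. When the trials are computer simulations, however, they can also be run in superposition. This paper determines the instance-wise complexity in that setting.

\begin{defi}
\bestarm: There are $n\ge2$ arms with unknown means $\mu_i\in[0,1]$, and the largest mean is attained by a unique arm $i^*$. Arm $i$ is a unitary $O_i$ with
\[
O_i|0\rangle=\sqrt{1-\mu_i}\,|0\rangle|g_i^0\rangle+\sqrt{\mu_i}\,|1\rangle|g_i^1\rangle,
\]
where $|g_i^0\rangle,|g_i^1\rangle$ are unknown unit vectors. A query is a controlled application of $\sum_i|i\rangle\langle i|\otimes O_i$ or of its inverse. The task is to output $i^*$.
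\end{defi}

This is the model of \cite{WYLC}. Any reversible simulator with rewards in $[0,1]$ provides such an oracle. The \sign\ problem of \cite{CL}, which asks whether one mean lies above or below a known number $\xi$, is the case of two arms one of which is known.

\begin{defi}
An algorithm may measure between queries and use the outcomes to decide when to stop. It is \emph{correct} if on every instance it outputs $i^*$ with probability at least $2/3$. For a list of means $I$, let $T_\alg(I)$ be the expected number of queries of $\alg$, in the worst case over oracles with these means. The \emph{order-oblivious complexity} of $I$ is
\[
\Low(I)=\inf_{\alg\text{ correct}}\ \frac1{n!}\sum_{\pi\in\mathrm{Sym}(n)}T_\alg(\pi\circ I).
\]
\end{defi}

A majority vote lowers the error to $\delta$ at a cost factor of $O(\ln\delta^{-1})$, so the constant $2/3$ is immaterial. Write $\Gap{i}$ for the difference between the largest and the $i$th largest mean, and put $H=\sum_{i\ge2}\Gap{i}^{-2}$.

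We first recall the classical picture at constant error. Mannor and Tsitsiklis \cite{MT} proved a lower bound of $\Omega(H)$. Chen and Li \cite{CL} showed that a further factor $\ln\ln n$ is sometimes necessary. They conjectured that the order-oblivious complexity of Gaussian arms is $\Theta(H(1+\Ent))$, where $\Ent$ is the gap entropy defined below. After progress in \cite{CLQ}, the conjecture was proved by Aronow, Kallus and Lopatto \cite{AKL} and by Yao, Zhao and Zhou \cite{YZZ}. One algorithm attains this bound up to an additive $\Gap{2}^{-2}\ln\ln\Gap{2}^{-1}$. By Farrell's theorem \cite{Far}, that term cannot be removed, so no classical algorithm is instance optimal \cite{CL}.

Much less was known for quantum queries. Wang, You, Li and Childs \cite{WYLC} obtained the upper bound $\sqrt H\cdot\mathrm{polylog}(n/\Gap{2})$ and the lower bound $\Omega(\sqrt H)$. To our knowledge these are the best previous bounds for general instances. One might expect the truth to be the square root of the classical answer. This expectation fails twice. Farrell's term disappears entirely, while the entropy factor is not reduced at all.

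\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Source & One algorithm for all instances & Lower bound on each instance\\\hline
Classical \cite{MT,CL} & $H\ln\ln n+\Gap{2}^{-2}\ln\ln\Gap{2}^{-1}$ & $H$\\\hline
Classical \cite{AKL,YZZ} & $H(1+\Ent)+\Gap{2}^{-2}\ln\ln\Gap{2}^{-1}$ & $H(1+\Ent)$\\\hline
Quantum \cite{WYLC} & $\sqrt H\cdot\mathrm{polylog}(n/\Gap{2})$ & $\sqrt H$\\\hline
Quantum, this paper & $\RM(I)$ & $\RM(I)$\\\hline
\end{tabular}
\caption{Bounds at constant error probability, with constant factors suppressed.}
\end{table}

\subsection{Our Contributions}

For $a>0$, let $r(a)$ be the integer $r$ with $2^{-r}\le a<2^{1-r}$, and put $r(0)=\infty$. As in \cite{CL}, let $G_r$ be the set of suboptimal arms whose gap $\Delta$ has $r(\Delta)=r$, and let $H_r$ be their contribution to $H$. The gap entropy is $\Ent=\sum_r(H_r/H)\ln(H/H_r)$.

\begin{defi}\label{def:R}
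For a finitely supported sequence $h=(h_r)_{r\in\mathbb Z}$ of nonnegative numbers, let
\[
\RM(h)=\min\Big\{\Big(\sum_rh_r\|U_r\|^2\Big)^{1/2}\ :\ \ip{U_r}{V_s}=\one[r\le s],\ \ \|V_s\|\le1\Big\},
\]
where $U_r,V_s$ are vectors in a real Hilbert space and $r,s$ range over the support of $h$. We put $\RM(I)=\RM((H_r)_r)$.
\end{defi}

Thus $\RM(I)^2$ is the value of a small semidefinite program. By duality, $\RM(I)$ is also the supremum of $\|\max_s|\sum_{r\le s}\sqrt{H_r}\,\varphi_r|\|_{L^2}$ over all orthonormal systems $(\varphi_r)$. This is the quantity bounded by the Rademacher--Menshov inequality. Our proofs use only Definition~\ref{def:R}.

\subsubsection{Upper Bounds}

Theorem~\ref{thm:upper} gives one correct algorithm with $T_\alg(I)=O(\RM(I))$ for every $I$. In particular, it uses $O(\sqrt H\ln\ln(n+16))$ expected queries. On clustered instances, which have $O(1)$ nonempty groups, it uses $O(\sqrt H)$. It solves \sign\ with $O(1/\Delta)$ expected queries without knowing the gap $\Delta$.

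\topic{Ideas Behind the Algorithm}
The algorithm of \cite{WYLC} treats the test of each arm as a subroutine of unknown duration. Generic search over such subroutines has an overhead of at least the square root of a logarithm \cite{AKV}. We instead build the search from a factorization of the kernel $1/(a+b)$, where $a$ and $b$ are distances below and above a threshold. The best factorization depends on the sizes of the gap groups, which we learn from random subsets of the arms.

Removing Farrell's term takes two more ideas. First, two means can be compared by interference, so that nearly equal means almost never appear different. Second, we avoid a union bound over the attempts to stop. Each attempt names a \emph{suspect}, which blocks every other answer until it loses such a comparison. An attempt is far more likely to name the best arm as its suspect than to return a wrong answer.

\subsubsection{Lower Bounds}

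Theorem~\ref{thm:lower} shows that $\Low(I)=\Omega(\RM(I))$ whenever all means lie in $[0.1,0.9]$. The proof converts an algorithm into vectors that are feasible in Definition~\ref{def:R}. The difficulty is that the algorithm knows the exact multiset of means. So we cannot move one arm to another group without moving a second arm back. We choose the second arm according to the algorithm's own query weights, which makes its effect small enough to divide out.

\topic{On Instance Optimality}
Together, the two theorems give
\[
T_\alg(I)=\Theta(\Low(I))=\Theta(\RM(I))
\]
for one algorithm $\alg$ (applied to the arms in random order) and all instances with means in $[0.1,0.9]$. Proposition~\ref{prop:ent} compares $\RM$ with the gap entropy. It shows that $\RM(I)\ge\sqrt H\,\Ent/\pi$, that the factor $\ln\ln n$ is attained, and that $H$ and $\Ent$ do not determine $\RM(I)$.

\subsection{Other Related Work}

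\topic{Quantum bandits and search}
Quantum best arm identification was introduced in \cite{CDKR}. Weaker oracles, for which the speedup can be lost, are studied in \cite{BKS}. Raising a threshold by random sampling goes back to minimum finding \cite{DH}. Learning the distribution of gaps from random arms is the idea of the fraction test in \cite{CL}. Our comparison of two arms is in the spirit of one-sided equality tests \cite{BCWW}.

\topic{Adversary methods}
Our search procedure adapts the span program and effective spectral gap arguments of \cite{Rei,LMRSS}. Lemma~\ref{lm:adv} is the negative-weight adversary method \cite{HLS}, in its form for unitary oracles \cite{Bel}.

\topic{Triangular truncation}
The connection between triangular matrices and orthogonal series is classical \cite{KP}. Paszkiewicz \cite{Pas} characterized the coefficient sequences for which every orthogonal series converges almost everywhere. The Hilbert matrix, which underlies our entropy bound, also gives the quantum lower bound for ordered search \cite{HNS}.

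\section{An Instance Optimal Upper Bound for \bestarm}\label{sec:upper}

The algorithm has three building blocks. We state their guarantees here and prove them in Appendix~\ref{app:upper}.

\topic{1. Comparing two arms}
The first procedure tests whether an arm $c$ beats an arm $s$. Its chance of wrongly saying so is small both when the means are far apart and when they are very close.

\begin{lemma}\label{lm:duel}
There are a constant $C_1$ and a procedure $\Duel(c,s,Q)$ that, for $Q\ge1$, makes $O(Q)$ queries and satisfies the following, where $\Delta=|\mu_c-\mu_s|$.
\begin{enumerate}
\item If $\mu_c\ge\mu_s+1/Q$, it accepts with probability at least $0.99$.
\item If $\mu_c<\mu_s$, it accepts with probability at most $C_1\min\{Q\Delta,\,1/(Q\Delta)\}$.
\end{enumerate}
\end{lemma}

\topic{2. Collecting the arms above a threshold}
The second procedure is where $\RM$ enters. It receives upper bounds on the number of arms at each distance below the threshold.

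\begin{lemma}\label{lm:collect}
Let $S$ be a set of arms, $\theta\in[-2,1)$, $m_1,\dots,m_q\ge0$ with $q\ge0$, and $k,\lambda\ge1$. The procedure $\Collect(S,\theta,(m_r),k,\lambda)$ returns a subset of $S$ of size $O(k^2\lambda)$, using
\[
O\Big(k^2\lambda\,\big(\RM((4^rm_r)_{r=1}^q)+\sqrt k\big)\Big)
\]
queries. Suppose that at most $k$ arms of $S$ have $\theta-\mu_i<2^{-q}$, and that for each $r$ at most $m_r$ have $\theta-\mu_i\in[2^{-r},2^{1-r})$. Then, with probability at least $1-e^{-\lambda}$, the output contains every $i\in S$ with $\mu_i\ge\theta$.
\end{lemma}

\topic{3. Scanning with a budget}
The third procedure learns the numbers $m_r$ and feeds them to \Collect. It outputs a \emph{candidate} and a \emph{suspect}, each of which is an arm or $\bot$. A candidate is \emph{wrong} if it is neither $i^*$ nor $\bot$. Let $n_Q$ be the number of arms, including $i^*$, whose gap is at most $1/Q$.

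\begin{lemma}\label{lm:scan}
For each fixed $\varepsilon>0$ there is a procedure $\Scan(Q)$, defined for powers of two $Q\ge\sqrt n$, that makes $O(Q)$ queries and satisfies the following on every instance.
\begin{enumerate}
\item If $Q\ge4\RM(I)$, the candidate is $i^*$ with probability at least $0.99$.
\item $\Pr[\text{the candidate is wrong}]\le0.01\cdot\Pr[\text{the suspect is }i^*]$.
\item $\Pr[\text{the candidate is wrong}]\le\varepsilon/n_Q^2$.
\end{enumerate}
\end{lemma}

\topic{The Final Algorithm}
Fix $\varepsilon=1/(100C_1)$. The algorithm doubles its budget in each round and keeps a set $\mathcal P$ of suspects that have not yet been beaten.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1:} \Main

Set $\mathcal P=\emptyset$. For each power of two $Q\ge\sqrt n$, in increasing order:
\begin{enumerate}
\item Let $c$ be the candidate of $\Scan(Q)$. If $c=\bot$, go to the next round.
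\item For each $s\in\mathcal P\setminus\{c\}$, remove $s$ from $\mathcal P$ if $\Duel(c,s,Q)$ accepts.
\item If $\mathcal P\subseteq\{c\}$, run $\Scan(Q)$ afresh. If its candidate is $c$, {\bf return} $c$. Otherwise add its suspect, if any, to $\mathcal P$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theo}\label{thm:upper}
\Main\ is correct, and it makes $O(\RM(I))$ expected queries on every instance $I$.
\end{theo}

\begin{proof}
A suspect is added only when $|\mathcal P|\le1$. Hence $|\mathcal P|\le2$ throughout, and a round costs $O(Q)$ queries. By Lemma~\ref{lm:R}, $\RM(I)\ge\sqrt H\ge\max\{\Gap{2}^{-1},\sqrt{n-1}\}$. So, whatever the past, a round with $Q\ge4\RM(I)$ returns $i^*$ with probability at least $0.96$. The expected cost is therefore $O(\RM(I))$.

When a wrong arm is returned, $i^*\notin\mathcal P$. Either $i^*$ was never added, or a duel removed it.

For the first case, let $A_Q$ be the event that step 3 calls \Scan\ in round $Q$ and $i^*$ has not been added before. The events ``$A_Q$ occurs and the suspect of this call is $i^*$'' are disjoint for different $Q$. By Lemma~\ref{lm:scan}(2), the first case has probability at most
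\[
\sum_Q\Pr[A_Q]\cdot0.01\cdot\Pr[\text{the suspect of $\Scan(Q)$ is }i^*]\le0.01.
\]

For the second case, put $\Gap{1}=0$ and $\Gap{n+1}=\infty$. A round with $n_Q=k$ has $\Gap{k}\le1/Q<\Gap{k+1}$. To remove $i^*$, step 1 must produce a wrong candidate, and that candidate must win its duel. By Lemmas~\ref{lm:scan}(3) and~\ref{lm:duel}(2), this has probability at most
\[
\frac{\varepsilon C_1}{k^2}\Big(Q\Gap{k}+\frac1{Q\Gap{k+1}}\Big).
\]
Over the powers of two with $n_Q=k$, the expression in parentheses sums to at most $4$. The second case thus has probability at most $4\varepsilon C_1\sum_kk^{-2}<0.1$.
\end{proof}

\section{A Matching Lower Bound for \bestarm}\label{sec:lower}

\begin{theo}\label{thm:lower}
There is a universal constant $c>0$ such that $\Low(I)\ge c\,\RM(I)$ for every instance $I$ with means in $[0.1,0.9]$.
\end{theo}

In this section, $O_i$ is the rotation of one qubit by the angle $\phi_i=\arcsin\sqrt{\mu_i}$. We describe an arm by its \emph{value} $\tan(\phi_i/2)\in[0,1]$, and an instance by its vector of values. The proof uses the factorization norm $\gamma_2$, recalled in Appendix~\ref{app:prel}, and the following lemma, which is proved there.

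\begin{lemma}\label{lm:adv}
Suppose an algorithm with at most $T/4$ queries accepts each $x\in X$ with probability at least $0.98$ and each $y\in Y$ with probability at most $0.02$. Then there are real vectors $\xi_{x,j},\zeta_{y,j}$ such that, for all $x\in X$ and $y\in Y$,
\[
\sum_j(y_j-x_j)\ip{\xi_{x,j}}{\zeta_{y,j}}=1,\qquad\sum_j\|\xi_{x,j}\|^2\le T,\qquad\sum_j\|\zeta_{y,j}\|^2\le T.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Number the arms so that arm $1$ is best, and let $a_k\in(0,1)$ be the value of arm $1$ minus that of arm $k$. On $[0.1,0.9]$ the value is a Lipschitz function of the mean and is below $3/4$. In this proof, $G_r$ and $H_r$ are formed from the $a_k$ in place of the gaps. By Lemma~\ref{lm:R}(4), $\RM(I)=O(\RM((H_r)_r))$.

Take a correct algorithm whose average cost over the orderings of $I$ is $\bar T<\infty$. Permute the arms at random before running it, and reduce its error to $0.01$ by majority vote. Stop it after a sufficiently large constant times $\bar T$ queries, and accept if it has output position $1$. By Markov's inequality, Lemma~\ref{lm:adv} applies with $T=O(\bar T)$. Here $X$ consists of the orderings of $I$ with arm $1$ first, and $Y$ of all instances whose unique best arm is elsewhere. It suffices to prove $\RM((H_r)_r)=O(T)$.

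\topic{Step 1. Swapping two arms}
Let $\pi$ be a uniformly random permutation of $\{2,\dots,n\}$, and let $x^\pi\in X$ have arm $k$ at position $\pi(k)$. Put $\tau_k=\mathbb E\|\xi_{x^\pi,\pi(k)}\|^2$, so that $\sum_k\tau_k\le T$.

Fix an arm $h\ne1$. For $b\in(0,1/4]$, obtain $y\in Y$ from $x^\pi$ by raising arm $h$ to $b$ above the value of arm $1$. For $k\ne1$, obtain $x\in X$ from $x^\pi$ by swapping arms $k$ and $h$. Note that $y$ does not depend on $k$, that $x$ does not depend on $b$, and that $x$ is again a uniformly random ordering. The two differ only at positions $\pi(h)$ and $\pi(k)$. Regard
\[
u_k=\xi_{x,\pi(h)},\qquad u'_k=\xi_{x,\pi(k)},\qquad v_b=\zeta_{y,\pi(h)},\qquad v'_{b,k}=\zeta_{y,\pi(k)}
\]
as vector-valued functions of $\pi$, with inner product averaged over $\pi$. Lemma~\ref{lm:adv} gives
\begin{equation}\label{eq:swap}
1=(a_k+b)\ip{u_k}{v_b}+e(k,b),\qquad e(k,b)=(a_h-a_k)\ip{u'_k}{v'_{b,k}},
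\end{equation}
where $\|u_k\|^2=\tau_k$, $\|u'_k\|^2=\tau_h$, $\|v_b\|^2\le T$ and $\sum_k\|v'_{b,k}\|^2\le T$.

\topic{Step 2. Layers}
Taking $h=k$ and $b\to0$ in \eqref{eq:swap} shows that $T\tau_k\ge a_k^{-2}$ for every $k$. For each nonempty group, define $w_r=T\sum_{k\in G_r}\tau_k/H_r$. Then
\begin{equation}\label{eq:w}
w_r\ge1,\qquad\sum_rH_rw_r\le T^2.
\end{equation}
The \emph{layer} of $r$ is $i(r)=\lfloor\log_4\min_{r'\le r}w_{r'}\rfloor$, where $r'$ ranges over nonempty groups. It is nonnegative and nonincreasing in $r$, and $w_r\ge4^{i(r)}$. Call $r$ \emph{large} if $r\ge2$ and $|G_r|\ge4^{i(r)+2}$.

The other groups contribute little. We have $H_1\le T^2$. If $|G_r|<4^{i(r)+2}$, then $H_r\le4^{r+i(r)+2}$ and $H_r\le T^24^{-i(r)}$, so $H_r\le4\cdot2^rT$. Every nonempty group has $4^{r-1}<H_r\le T^2$, and hence $2^r<2T$. Summing a geometric series, the groups that are not large have $\sum\sqrt{H_r}=O(T)$. By Lemma~\ref{lm:R}, we may discard them.

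\topic{Step 3. A factorization within one layer}
Fix a layer $i$. Its smallest index $r_0$, large or not, has $w_{r_0}<4^{i+1}$. So some arm $h\in G_{r_0}$ satisfies $T\tau_ha_h^2<4^{i+1}$. Use this $h$ in \eqref{eq:swap}. Every arm $k$ in the layer has $|a_h-a_k|\le a_h$.

Let $r,s$ be large indices in the layer, $k\in G_r$, and $b=2^{-s}$. Lemma~\ref{lm:cauchy} gives $a_k/(a_k+b)=\one[r\le s]+E(a_k,b)$ with $\gamma_2(E)\le5$. Multiply \eqref{eq:swap} by $a_k/(a_k+b)$ and average over $k\in G_r$. Denoting this average by a bar, we get an entrywise identity between matrices indexed by $(r,s)$:
\begin{equation}\label{eq:avg}
\one[r\le s]\,(1-\overline e)=\ip{\overline{a_ku_k}}{v_b}-\overline E+\overline{Ee}.
\end{equation}
The entry $\overline e$ is the inner product of $|G_r|^{-1}\bigoplus_{k\in G_r}(a_h-a_k)u'_k$ with $\bigoplus_{k\ne1}v'_{b,k}$. The squared norms of these vectors are at most $a_h^2\tau_h/4^{i+2}$ and $T$. Hence $\gamma_2(\overline e)\le1/2$. Tensoring each summand with the vectors that factorize $E$ gives $\gamma_2(\overline{Ee})\le5/2$. Also $\gamma_2(\overline E)\le5$, and
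\[
T\,\|\overline{a_ku_k}\|^2\le\frac{4^{1-r}}{|G_r|}\,w_rH_r\le4w_r.
\]
Since $w_r\ge1$, the right side of \eqref{eq:avg} has a factorization with row norms $O(\sqrt{w_r})$ and column norms at most $1$. Multiply it entrywise by $1/(1-\overline e)$, whose $\gamma_2$ norm is at most $2$. This gives a factorization of $\one[r\le s]$ with bounds of the same order.

\topic{Step 4. Joining the layers}
For all large $r,s$,
\[
\one[r\le s]=\one[i(r)>i(s)]+\one[i(r)=i(s)]\,\one[r\le s].
\]
The second term is the direct sum of the matrices from Step 3. For orthonormal $(f_i)$, the first term is the inner product of $2^{i(r)/2}f_{i(r)}$ with $\sum_{i>i(s)}2^{-i/2}f_i$. These vectors have squared norms at most $w_r$ and $1$. We obtain vectors that are feasible in Definition~\ref{def:R} and have $\|U_r\|^2=O(w_r)$. By \eqref{eq:w}, their objective value is $O(T)$.
\end{proof}

\section{Concluding Remarks}

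Our bounds are tight at each fixed error probability. As $\delta\to0$ we only obtain the upper bound $O(\RM(I)\ln\delta^{-1})$. Unstructured search has a better dependence on $\delta$ \cite{BCWZ}, so the joint dependence on $I$ and $\delta$ remains open. We have also counted only queries, and have not bounded the number of other gates. Finally, it would be interesting to know whether \textsc{Best-$k$-Arm} has an instance optimal quantum algorithm.

\appendix
\section*{Supplementary Material}

Appendix~\ref{app:prel} collects the tools and proves Lemma~\ref{lm:adv}. Appendix~\ref{app:upper} constructs the three building blocks. Appendix~\ref{app:ent} compares $\RM$ with the gap entropy.

\section{Preliminaries}\label{app:prel}

\subsection{Factorizations}

For a matrix $M$, the norm $\gamma_2(M)$ is the infimum of $\sup_x\|\alpha_x\|\cdot\sup_y\|\beta_y\|$ over all factorizations $M(x,y)=\ip{\alpha_x}{\beta_y}$. Direct sums show that it is subadditive. Tensor products show that it is submultiplicative under entrywise products. By the geometric series, if $\gamma_2(M)\le1/2$, then the matrix with entries $1/(1-M(x,y))$ has $\gamma_2$ norm at most $2$.

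A factorization in Definition~\ref{def:R} extends to all $s\in\mathbb Z\cup\{\infty\}$. Use the vector of the largest support point that is at most $s$, or $0$ if there is none.

\begin{lemma}\label{lm:R}
\begin{enumerate}
\item $\RM$ is monotone and invariant under shifts of the index, and $\RM(th)=\sqrt t\,\RM(h)$ for $t\ge0$.
\item $\RM(h+h')\le\RM(h)+\RM(h')$, and $(\sum_rh_r)^{1/2}\le\RM(h)\le\sum_r\sqrt{h_r}$.
\item For an integer $p\ge0$, the sequence $r\mapsto4^r|\{i\ge2:\Gap{i}\le2^{p-r}\}|$, restricted to any finite range, has $\RM$ at most $2^{p+2}\RM(I)$.
\item If two lists of gaps satisfy $a_k\le C\Delta_k$ for all $k$, with $C\ge1$, then $\RM$ of the list $(\Delta_k)$ is at most $O(C)$ times $\RM$ of the list $(a_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. For part 2, take optimal factorizations $(U,V)$ and $(U',V')$ and a number $t\in(0,1)$. Use the column vectors $(\sqrt tV_s,\sqrt{1-t}\,V'_s)$. For row $r$, use the shorter of $(U_r/\sqrt t,0)$ and $(0,U'_r/\sqrt{1-t})$ among those that are defined. The squared objective is at most $\RM(h)^2/t+\RM(h')^2/(1-t)$, and optimizing $t$ gives subadditivity. The other two bounds follow from $\|U_r\|\ge\ip{U_r}{V_r}=1$ and from the case of one support point.

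For part 3, use $|G_r|\le4^{1-r}H_r$ to bound the sequence by $\sum_{t\ge-p}4^{1-t}H_{r+t}$, and apply parts 1 and 2. For part 4, the $r$th group of $(\Delta_k)$ contributes at most $4^r|\{k:a_k\le C2^{1-r}\}|$, so part 3 applies.
\end{proof}

\begin{lemma}\label{lm:cauchy}
The kernel $E(a,b)=\frac a{a+b}-\one[r(a)\le r(b)]$, for $a>0$ and $b\ge0$, has $\gamma_2(E)\le5$.
\end{lemma}

\begin{proof}
We have $E(a,0)=0$. For $b>0$, write $E=\frac{\sqrt{ab}}{a+b}\,F$, where $F=\sqrt{a/b}$ if $r(a)>r(b)$ and $F=-\sqrt{b/a}$ otherwise. The first factor equals $\int_0^\infty\sqrt ae^{-at}\cdot\sqrt be^{-bt}\,dt$, so its $\gamma_2$ norm is at most $1/2$. The part of $F$ on which $r(a)-r(b)=d$ is a direct sum of rank-one blocks, with entries at most $2^{(1-|d|)/2}$ in absolute value. Hence $\gamma_2(F)\le\sum_{d\in\mathbb Z}2^{(1-|d|)/2}<10$.
\end{proof}

\subsection{Quantum tools}

\topic{Amplitude estimation}
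By \cite[Theorem 12]{BHMT}, $O(M)$ queries give an estimate $\hat\mu_i$ with $\Pr[|\hat\mu_i-\mu_i|\ge t]=O(1/(Mt))$ for all $t>0$. Taking medians, $O(\lambda/\eta)$ queries give an error below $\eta\le1$ with probability at least $1-e^{-\lambda}$, for $\lambda\ge1$.

\topic{Block encodings}
A circuit \emph{encodes} an operator $K$ if $K$ is its block in which the ancillas start and end in $|0\rangle$. Known contractions are encoded without queries. Products and convex combinations of encoded operators are encoded with one call to each. We use the following result of \cite[Corollary 18]{GSLW}. If $P$ is an even real polynomial of degree $d$ with $|P|\le1$ on $[-1,1]$, then $P(\sqrt{K^*K})$ is encoded with $O(d)$ calls to an encoding of $K$ and its inverse.

Let $Z$ be the projection onto reward $1$. Then $\langle0|O_i^*(Z-\theta)O_i|0\rangle=\mu_i-\theta$. So, for $\theta\in[-2,1]$, two queries encode $\mathrm{diag}(\mu_i-\theta)/3$, whatever the vectors $g_i^0,g_i^1$ are.

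It is convenient to allow an infinite-dimensional workspace. This does not change the model. After boundedly many queries, the state is a polynomial in the oracle's entries and their conjugates. It therefore lies in the finite-dimensional span of its coefficient vectors.

\begin{proof}[Proof of Lemma~\ref{lm:adv}]
Defer all measurements. In a fixed basis, a query multiplies the component of the state labeled $(j,\sigma)$ by $e^{\mathrm i\sigma\phi_j}$, where $\sigma\in\{0,\pm1\}$. Let $\psi_{x,\ell,j,\sigma}$ be that component just before query $\ell$ on input $x$. If $x_j=\tan(\phi/2)$ and $y_j=\tan(\phi'/2)$, then
\[
1-e^{\mathrm i\sigma(\phi'-\phi)}=\frac{-2\mathrm i\sigma\,(y_j-x_j)}{(1+\mathrm i\sigma x_j)(1-\mathrm i\sigma y_j)}.
\]
Query $\ell$ decreases the inner product of the two states by the sum over $(j,\sigma)$ of this number times $\ip{\psi_{x,\ell,j,\sigma}}{\psi_{y,\ell,j,\sigma}}$. Absorb all factors other than $y_j-x_j$ into the vectors, take direct sums over $(\ell,\sigma)$, and pass to real parts. We obtain
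\[
1-\Gamma(x,y)=\sum_j(y_j-x_j)\ip{\xi'_{x,j}}{\zeta'_{y,j}},\qquad\sum_j\|\xi'_{x,j}\|^2,\ \sum_j\|\zeta'_{y,j}\|^2\le T/2,
\]
where $\Gamma(x,y)$ is the real part of the inner product of the final states. Splitting those states into accepting and rejecting parts gives $\gamma_2(\Gamma)\le2\sqrt{0.02}<1/2$. Now tensor with a factorization of $1/(1-\Gamma)$ whose vectors have squared norm at most $2$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lm:duel}}

Let $M=\lceil CQ\rceil$ for a large constant $C$. The procedure accepts if both of the following tests pass.

The first test estimates both means by amplitude estimation with parameter $M$, and passes if $\hat\mu_c>\hat\mu_s$. It fails to order the two arms correctly with probability $O(1/(M\Delta))$.

For the second test, put $\omega_i=2\arccos((1+\mu_i)/3)$. Then $\omega_i\in[1.6,2.5]$ and $\Delta/2\le|\omega_c-\omega_s|\le\Delta$. Choose $t$ uniformly from $\{1,\dots,M\}$. The Chebyshev polynomial of degree $2t$, applied to $(1+\mu_i)/3$, encodes $\cos t\omega_i$. Thus $O(M)$ queries encode the scalar $(\cos t\omega_c-\cos t\omega_s)/2$. Measuring the ancillas gives the all-zero outcome with probability
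\[
\tfrac14(\cos t\omega_c-\cos t\omega_s)^2=\tfrac14\Big(1+\tfrac12\cos2t\omega_c+\tfrac12\cos2t\omega_s-\cos t(\omega_c+\omega_s)-\cos t(\omega_c-\omega_s)\Big).
\]
The left side is at most $M^2\Delta^2$. On the right, each cosine averages over $t$ to $O(1/(M\Delta))$. So the probability is at least $1/8$ when $\Delta\ge1/Q$ and $C$ is large. The test passes if this outcome occurs at least once in $50$ repetitions.

Part 1 follows for large $C$. In part 2, the first test passes with probability $O(1/(Q\Delta))$, and the second with probability $\min\{1,O(Q^2\Delta^2)\}=O(Q\Delta)$. \qed

\subsection{Proof of Lemma~\ref{lm:collect}}

Put $R=\RM((4^rm_r)_r)$, and let $(U_r,V_s)$ attain it. We have
\[
\frac1{a+b}=\frac{\ip{U_{r(a)}}{V_{r(b)}}+E(a,b)}a.
\]
By Lemma~\ref{lm:cauchy} and $\|U_r\|\ge1$, there are therefore vectors in a Hilbert space $W$ with
\[
\ip{u_a}{v_b}=\frac1{a+b},\qquad\|v_b\|\le1,\qquad\|u_a\|=O\big(2^{r(a)}\|U_{r(a)}\|\big),
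\]
for all $b\in[0,3]$ and all $a\in[2^{-q},1)$ with $m_{r(a)}>0$.

Consider the orthogonal sum of a line with unit vector $e$ and, for each $i\in S$, a line with unit vector $f_i$ and a copy of $W\oplus W$. Write $(\alpha,\beta)_i$ for a vector in the $i$th copy. Let $\Pi$ be the projection onto the orthogonal complement of all the vectors
\[
\chi_{i,b}=e+f_i+(v_b,bv_b)_i\qquad(i\in S,\ b\in[0,3]).
\]
It does not depend on the input. Let $G$ vanish on $e$ and the $f_i$, and map $(\alpha,\beta)_i$ to $\beta-(\mu_i-\theta)\alpha$ in the $i$th summand of $\bigoplus_{i\in S}W$. Define $Kz=(Gz,\Pi z)$. Then $K/5$ is encoded with $O(1)$ queries.

For odd $D$, the function $P(t)=\big(\sin(D\arcsin t)/(Dt)\big)^2$ is an even polynomial of degree below $2D$. It satisfies $P(0)=1$, $0\le P\le1$ and $|tP(t)|\le1/D$ on $[-1,1]$. Put $F=P(\sqrt{K^*K}/5)$, so that $\|FK^*\|\le5/D$. We take $D$ to be a large constant times $R+\sqrt k$.

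A \emph{trial} applies the encoding of $F$ to $e$ and measures. It observes arm $i$ with probability $|\ip{f_i}{Fe}|^2$. An observed arm is moved from $S$ to the output. The procedure performs $\lceil5000k^2\lambda\rceil$ trials, each with the current $S$. This gives the stated size and cost.

Now suppose the hypotheses hold. They remain true as arms leave $S$. Let $a_i=\theta-\mu_i$, and let $S'$ be the set of the at most $k$ arms of $S$ with $a_i<2^{-q}$. We claim that, as long as some $i\in S$ has $\mu_i\ge\theta$, a trial observes an arm of $S'$ with probability at least $1/(576k)$.

For such an $i$, the vector $\chi_{i,\mu_i-\theta}$ lies in the kernel of $K$. It has squared norm at most $12$ and inner product $1$ with $e$. Since $F$ is positive semidefinite and is the identity on the kernel, $\ip e{Fe}\ge1/12$.

Next, let $z=e-\sum_{i\in S'}f_i$ and $u=\bigoplus_{i\in S\setminus S'}u_{a_i}$. Then $\|u\|=O(R)$ and $G^*u=\sum_{i\in S\setminus S'}(a_iu_{a_i},u_{a_i})_i$. The vector $w=z-G^*u$ is orthogonal to every $\chi_{i,b}$. Indeed, the inner product is $1-1$ for $i\in S'$, and $1-(a_i+b)\ip{u_{a_i}}{v_b}$ otherwise. So $w=\Pi w$ and $z=K^*(u,w)$, where $\|(u,w)\|=O(R+\sqrt k)$. By the choice of $D$, $\|Fz\|\le1/24$. Consequently,
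\[
\Big|\sum_{i\in S'}\ip{f_i}{Fe}\Big|\ge\ip e{Fe}-\|Fz\|\ge\frac1{24},
\]
and the claim follows from the Cauchy--Schwarz inequality.

After at most $k$ such observations, no arm with $\mu_i\ge\theta$ remains. So the failure probability is at most the probability that a binomial variable of mean at least $8k\lambda$ is at most $k$. By the Chernoff bound, this is at most $e^{-\lambda}$. \qed

\subsection{Proof of Lemma~\ref{lm:scan}}

Let $Q=2^J$, and let $\kappa\ge1$ be a sufficiently large constant depending on $\varepsilon$. For $0\le j\le J$, put
\[
\eta_j=\frac{2^j}Q,\quad\lambda_j=\kappa(j+1),\quad\sigma_j=\frac{4^j}{(j+1)^4},\quad\rho_j=\min\Big\{1,\frac{4\lambda_j}{\sigma_j}\Big\},\quad k_j=\lceil12801\,\rho_j4^j\rceil.
\]
Note that $\rho_0=1$ and $1\le\rho_j4^j\le4\lambda_j^5$. Below, $\poly$ denotes a polynomial that does not depend on $\kappa$.

The procedure keeps a bar $L$, intended as a lower bound on the best mean. At level $j$, it builds an upper estimate $N_j(\ell)$ of the number of arms above $\ell-2\eta_j$. It then raises the bar until searching near it is affordable.

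\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 2:} $\Scan(Q)$

Set $L=0$. For $j=J,J-1,\dots,0$:
\begin{enumerate}
\item Put each arm into $S_j$ independently with probability $\rho_j$.
\item Let $\Lambda_j=\Collect(S_j,L-2\eta_j,(m_r)_{r=1}^{J-j},k_j,\lambda_j)$, where $m_r=\rho_j(2N_{J+1-r}(L)+\sigma_j)$.
\item Estimate all means in $\Lambda_j$ with error below $\eta_j$ and total failure probability $e^{-\lambda_j}$. Define
\[
N_j(\ell)=\frac2{\rho_j}\,|\{i\in\Lambda_j:\hat\mu_i>\ell-3\eta_j\}|+\sigma_j,\qquad B_j(\ell)=\RM\big((4^rN_{J-r}(\ell))_{r=0}^{J-j}\big).
\]
\item If $j\ge1$, replace $L$ by the least $\ell\ge L$ with $B_j(\ell)\le40Q$. If now $L>1$, leave the loop with candidate $\bot$.
\end{enumerate}
\emph{Candidate.} Look for $c\in\Lambda_0$ whose estimate exceeds all others in $\Lambda_0$ by at least $2\eta_0$. For each $j$, \emph{check $j$} estimates $\mu_c$ afresh, with error below $\eta_j$ and failure probability $e^{-\lambda_j}$, and passes if the estimate exceeds $L-\eta_j$. The candidate is $c$ if it exists and passes all checks, and $\bot$ otherwise.

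\emph{Suspect.} Choose $j\ge0$ with probability $2^{-j-1}$ and output a uniform element of $\Lambda_j$. Output $\bot$ if that list is empty or undefined.
\end{minipage}}
\end{center}

Step 4 is well defined. The function $B_j$ is a nonincreasing, right-continuous step function, and for large $\ell$ it is at most $\sum_{j'}\sqrt{\sigma_{j'}}/\eta_{j'}\le2Q$.

\topic{Number of queries}
At the start of a level $j<J$ we have $B_{j+1}(L)\le40Q$. By Lemma~\ref{lm:R},
\[
\RM((4^rm_r)_r)\le2\sqrt{2\rho_j}\,B_{j+1}(L)+2\sqrt{\rho_j\sigma_j}/\eta_j=O(\sqrt{\rho_j}\,Q).
\]
At level $J$ the sequence is empty. Thus level $j$ and check $j$ cost at most $2^{-j}Q\,\poly(\lambda_j)$ queries. The total is $O(Q)$.

\topic{Faults}
Let $\nu(t)$ be the number of arms with mean at least $t$, and let $\nu_j(t)$ be the number of them in $S_j$. We say that level $j$ has a \emph{fault} unless all of the following hold.
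\begin{enumerate}
\item[(a)] $\frac12\rho_j(\nu(t)-\sigma_j)\le\nu_j(t)\le\rho_j(2\nu(t)+\sigma_j)$ for every $t$.
\item[(b)] $\Lambda_j$ contains every arm of $S_j$ with mean at least $L_j-2\eta_j$, where $L_j$ is the bar at the start of level $j$.
\item[(c)] All estimates in step 3 have error below $\eta_j$.
\end{enumerate}
If level $j$ has no fault, then
\begin{equation}\label{eq:count}
\nu(\ell-2\eta_j)\le N_j(\ell)\le4\nu(\ell-4\eta_j)+3\sigma_j\qquad\text{for all }\ell\ge L_j.
\end{equation}
Suppose level $j$ is reached with no earlier fault. Then
\begin{equation}\label{eq:few}
\nu(L_j-4\eta_j)\le6400\cdot4^j.
\end{equation}
For $j=J$, this holds because $n\le4^J$. For $j<J$, it follows from \eqref{eq:count} and $\sqrt{N_{j+1}(L_j)}/\eta_{j+1}\le B_{j+1}(L_j)\le40Q$.

Given such a history, level $j$ has a fault with probability at most $3e^{-\lambda_j}$. To see this, first note that (a) is trivial if $\rho_j=1$. Otherwise, let $X_p$ count the arms of $S_j$ among the top $p$. For $\beta=\pm1$, the sequence $\exp(\beta X_p-p\rho_j(e^\beta-1))$ is a supermartingale. By the maximal inequality, with probability at least $1-2e^{-2\lambda_j}\ge1-e^{-\lambda_j}$, all $p$ satisfy
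\[
(1-e^{-1})p\rho_j-2\lambda_j\le X_p\le(e-1)p\rho_j+2\lambda_j.
\]
Since $\rho_j\sigma_j=4\lambda_j$, this implies (a).

Given (a), the hypotheses of Lemma~\ref{lm:collect} hold for $\theta=L_j-2\eta_j$. Indeed, an arm with $\theta-\mu_i<\eta_j$ is counted by $\nu_j(L_j-4\eta_j)$, which is at most $k_j$ by \eqref{eq:few}. For $j'=J+1-r>j$, an arm with $\theta-\mu_i<2^{1-r}=\eta_{j'}$ is counted by $\nu_j(L_j-2\eta_{j'})$, which is at most $m_r$ by \eqref{eq:count}. So (b) fails with probability at most $e^{-\lambda_j}$, and so does (c).

\topic{Part 1}
Let $\mu^*=\mu_{i^*}$ and $Q\ge4\RM(I)$. With probability at least $1-4\sum_je^{-\lambda_j}\ge0.99$, there is no fault and all checks use accurate estimates. On this event we show by induction that $L\le\mu^*$. If $L_j\le\mu^*$, then \eqref{eq:count} applies at $\ell=\mu^*$ for all levels so far. Treat the suboptimal arms, the best arm and the terms $\sigma_{j'}$ separately. Lemma~\ref{lm:R} with $p=2$ gives
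\[
B_j(\mu^*)\le2\cdot16\,\RM(I)+\sum_{j'}\frac2{\eta_{j'}}+\sum_{j'}\frac{\sqrt{3\sigma_{j'}}}{\eta_{j'}}\le8Q+4Q+3Q.
\]
So step 4 does not raise $L$ above $\mu^*$. It follows that $i^*\in\Lambda_0$. Since $\Gap{2}\ge1/\RM(I)\ge4\eta_0$, arm $i^*$ leads by the required margin, and it passes every check.

\topic{Parts 2 and 3}
Call level $j$ \emph{live} if it is reached with no earlier fault and $\mu^*\ge L_j-2\eta_j$. Let $p_j$ be the probability of this event. Level $J$ is always live.

Suppose the candidate is wrong, and let $j$ be the smallest live level. Suppose also that level $j$ has no fault. Then $j\ne0$, since otherwise $i^*\in\Lambda_0$ and no other arm could lead it by $2\eta_0$. Hence level $j-1$ is reached and is not live, so the final bar exceeds $\mu^*+2\eta_{j-1}$. Check $j-1$ can then pass only through an inaccurate estimate. This has conditional probability at most $e^{-\lambda_{j-1}}\le e^{-\lambda_j/2}$. Adding the possibility of a fault at level $j$, we obtain
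\begin{equation}\label{eq:wrong}
\Pr[\text{the candidate is wrong}]\le\sum_j4p_je^{-\lambda_j/2}.
\end{equation}

At a live level, $i^*\in\Lambda_j$ whenever $i^*\in S_j$ and there is no fault. Since $\rho_j\ge4^{-j}$ and $|\Lambda_j|\le\poly(\lambda_j)$,
\[
\Pr[\text{the suspect is }i^*]\ge\sum_jp_j\,\frac{2^{-j-1}(4^{-j}-3e^{-\lambda_j})}{\poly(\lambda_j)}.
\]
For large $\kappa$, each term is at least $100$ times the corresponding term of \eqref{eq:wrong}. This proves part 2.

Finally, at a live level every arm with gap at most $1/Q$ has mean at least $L_j-4\eta_j$. By \eqref{eq:few}, $p_j>0$ therefore implies $n_Q\le6400\cdot4^j$. So $n_Q^2$ times the right side of \eqref{eq:wrong} is at most $4\cdot6400^2\sum_j16^je^{-\lambda_j/2}$. This is below $\varepsilon$ for large $\kappa$, which proves part 3. \qed

\section{On the Gap Entropy}\label{app:ent}

\begin{prop}\label{prop:ent}
Every instance satisfies
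\[
\sqrt H\,\max\{1,\Ent/\pi\}\le\RM(I)=O\big(\sqrt H\ln\ln(n+16)\big).
\]
There are instances with arbitrarily large $n$ and $\RM(I)=\Omega(\sqrt H\ln\ln n)$. There are also such instances with $\Ent=O(1)$ and $\RM(I)=\Omega(\sqrt{H\ln\ln n})$.
\end{prop}

\begin{proof}
The bound $\RM(I)\ge\sqrt H$ is in Lemma~\ref{lm:R}. Tile $[0,1]$, in order, by intervals $J_r$ of length $p_r=H_r/H$. Given an optimal factorization, let $U$ and $V$ be the step functions equal to $U_r$ and $V_r$ on $J_r$. Convolution with $g(t)=t/(t^2+\epsilon^2)$ has norm at most $\pi$ on $L^2$, because its Fourier multiplier has modulus $\pi e^{-\epsilon|\omega|}$. Thus
\[
\iint g(y-x)\ip{U(x)}{V(y)}\,dx\,dy\le\pi\,\RM(I)/\sqrt H.
\]
The squares $J_r\times J_r$ contribute nothing, since $g$ is odd. Put $A_s=\sum_{r\le s}p_r$. As $\epsilon\to0$, the left side increases to
\[
\sum_s\int_0^{A_{s-1}}\!\!\int_{A_{s-1}}^{A_s}\frac{dy\,dx}{y-x}=\sum_s\big(A_s\ln A_s-A_{s-1}\ln A_{s-1}-p_s\ln p_s\big)=\Ent.
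\]

For the upper bound, suppose first that there are at most $2^d$ nonempty groups, and number them consecutively. Let $U_r$ be the indicator vector of the $d+1$ dyadic intervals containing $r$. Let $V_s$ be the indicator vector of a partition of $\{1,\dots,s\}$ into at most $d+1$ dyadic intervals. After rescaling, this gives $\RM\le(d+1)\sqrt H$. In general, the fewer than $n$ nonempty groups with $H_r\le H/n^2$ contribute at most $\sqrt H$. The others satisfy $H/n^3<4^r<4H$, so there are $O(\ln n)$ of them.

For the examples, follow \cite{CL} and take a best arm of mean $3/4$, with $4^{m-r}$ arms at gap $2^{-r}$ for each $r=1,\dots,m$. Then $\Ent=\ln m=\Theta(\ln\ln n)$, which gives the first claim. Now add one arm whose gap satisfies $\Delta^{-2}=m4^m\ln m$. The old groups carry an $O(1/\ln m)$ fraction of $H$, so $\Ent=O(1)$. By monotonicity, $\RM(I)$ is still at least $\sqrt{m4^m}\,\ln m/\pi=\Omega(\sqrt{H\ln m})$.
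\end{proof}

\end{document}
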